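\documentclass{article}
\usepackage[width=17cm,height=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{The optimal rate of learning from networked examples,\\ for every class and every network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked examples are the hyperedges of a $k$-partite hypergraph whose vertices carry independent features.
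Existing bounds summarize the hypergraph by one effective sample size, and they can be far from the truth for a given hypothesis class.
We characterize realizable binary classification for every class and every hypergraph, up to polylogarithmic factors in the risk and the amount of data.
The optimal risk is the largest density of a shattered set in a grid whose cells the network is likely to miss.
Under arbitrary label noise, the same quantity bounds the excess over $1+\gamma$ times the best risk in the class.
\end{abstract}

\section{Introduction}

A supervised learner receives labeled examples and has to predict new labels about as well as the best member of a hypothesis class $\cH$.
For independent examples from an arbitrary distribution, the VC dimension tells us, class by class, how much data this takes.

Wang, Ramon and Guo \cite{WRG13} studied what happens when examples share features.
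Suppose that each of $n$ persons grades $\Delta$ of $n$ movies, and that each movie receives $\Delta$ grades.
There are $m=n\Delta$ examples, but only $2n$ independently drawn objects.
One may treat the examples as independent, keep a largest independent subset, or weight them by a maximum fractional matching.
The analyses of these three methods in \cite{WRG13} all credit the sample with $n$ examples, whatever $\Delta$ is.
This is right for a class that ignores the movie.
It does not tell us whether the other $m-n$ labels help with the class that we actually want to learn.

We answer this question for binary classification on any $k$-partite network $G$.
Say that $G$ \emph{misses} the shape $p=(p_1,\dots,p_k)$ if, when the features are uniform on a $p_1\times\dots\times p_k$ grid, a given cell is more likely than not to be absent from the sample.
Let $d_\cH(p)$ be the VC dimension of $\cH$ on grids of this shape, after the labels on one face in each direction have been fixed. Put
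\begin{equation}\label{eq:rate}
\eps(\cH,G)=\sup_{p\text{ missed by }G}\ \frac{d_\cH(p)}{p_1p_2\cdots p_k}.
\end{equation}
Let $R(\cH,G)$ be the minimax risk in the realizable case, and let $\lambda G$ consist of $\lambda$ disjoint copies of $G$.
For a factor $\lambda$ that is polylogarithmic in the number of examples, we prove that
\[
R(\cH,G)\ \ge\ \eps(\cH,G)/\lambda
\qquad\text{and}\qquad
R(\cH,\lambda G)\ \le\ \lambda\,\eps(\cH,G)
\]
for every network and every class with at least three members.
No copies are needed for regular networks with large enough parts, or for classes with a neutral feature, such as the zero vector of a multilinear model.
The upper bound extends to arbitrary label noise.

In the movie example, thresholded bilinear forms in $r$ features per object have optimal risk $r/n+r^2/m$, up to logarithms, on \emph{every} $\Delta$-regular graph.
An effective sample size of $n$ gives only $r^2/n$.
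The formula also applies to classes of infinite VC dimension, and it shows that networks cannot be ranked by any single number.

Sections \ref{sec:problem} and \ref{sec:pre} give the model and the definitions, and Section \ref{sec:related} discusses earlier work.
Section \ref{sec:lower} proves the lower bound.
Section \ref{sec:upper} develops the learning method and ends with the main result, Theorem \ref{thm:main}.
Section \ref{sec:cons} draws consequences, and Section \ref{sec:concl} concludes.
Table \ref{tbl} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$m$, $n_i$ & number of edges, number of vertices in part $i$\\
$\cE(h)$ & probability that $h$ misclassifies a new example\\
$p$, $p_A$, $|p|$ & a shape, the product of its sides in $A$, the product of all its sides\\
$\vc_\cH(p)$, $d_\cH(p)$ & VC dimension on $p$-grids, without and with a fixed frame\\
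$\bar\eps(\cH,G)$, $\eps(\cH,G)$ & the corresponding densities, maximized over missed shapes\\
$\Ent$, $\I$ & entropy and mutual information, in nats\\ \hline
\end{tabular}
\caption{Notation}\label{tbl}
\end{table}

\section{Problem statement}\label{sec:problem}

We use the model of \cite{WRG13}, with binary labels. The arity $k$ is fixed, and $\log$ has base $2$.

\subsection{The network}
A network $G$ has disjoint vertex sets $V^{(1)},\dots,V^{(k)}$ of sizes $n_1,\dots,n_k$, and a set $E\subseteq\prod_iV^{(i)}$ of $m\ge2$ edges.
Every vertex lies in an edge.
For $A\subseteq[k]$, an \emph{$A$-tuple} is an element of $\prod_{i\in A}V^{(i)}$, and $e_A$ is the $A$-tuple contained in the edge $e$.

\subsection{Features and examples}
The input space is $\cX=\cX^{(1)}\times\dots\times\cX^{(k)}$.
An unknown distribution $\rho$ on $\cX\times\{0,1\}$ has input marginal $\rho_1\times\dots\times\rho_k$.
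Each vertex in $V^{(i)}$ independently receives a feature from $\rho_i$.
The input $x$ of an edge is the vector of the features of its vertices.
Given all features, the edges receive independent labels from $\rho_{y|x}$.
The result is a \emph{$G$-networked sample}.

\subsection{Learning task}
Let $\cH$ be a class of measurable functions $\cX\to\{0,1\}$ with at least three members.
To avoid questions of measurability we take $\cH$ countable.
A learner knows $\cH$ and $G$, sees the sample, and returns a classifier $\hat h$, which may be randomized and need not belong to $\cH$.
The risk of a classifier is $\cE(h)=\Pr_{(x,y)\sim\rho}(h(x)\ne y)$. We write
\[
R(\cH,G)=\inf_{\text{learners}}\ \sup_\rho\ \E\,\cE(\hat h),
\]
where the supremum is over the \emph{realizable} $\rho$, those whose labels are given by a member of $\cH$.

\section{Preliminaries}\label{sec:pre}

\subsection{Shapes}
A \emph{shape} is a vector $p$ of $k$ positive integers, its sides.
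Write $p_A=\prod_{i\in A}p_i$, $|p|=p_{[k]}$ and $\mathbf 1=(1,\dots,1)$.
Shapes are ordered coordinatewise. A shape is \emph{dyadic} if its sides are powers of two.

\begin{definition}
Keep each vertex of $V^{(i)}$ independently with probability $1/p_i$.
The network \emph{hits} $p$ if the kept vertices contain an edge with probability at least $1/2$. Otherwise it \emph{misses} $p$.
\end{definition}

The shapes that $G$ hits form a down-set containing $\mathbf 1$. By the union bound they satisfy $|p|\le2m$.

\subsection{Grid dimensions}
A \emph{$p$-grid} is a set $S=\prod_iS_i\subseteq\cX$ with $1\le|S_i|\le p_i$.
The \emph{frame} of a point $o\in S$ is the set of $x\in S$ such that $x_i=o_i$ for some $i$ with $p_i\ge2$.

\begin{definition}
Let $\vc_\cH(p)$ be the largest VC dimension of $\cH$ on a $p$-grid.
Let $d_\cH(p)$ be the largest VC dimension, on a $p$-grid, of a subclass of $\cH$ whose members all agree on the frame of some point of the grid.
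Define $\eps(\cH,G)$ by \eqref{eq:rate}, and define $\bar\eps(\cH,G)$ in the same way with $\vc_\cH$ in place of $d_\cH$.
\end{definition}

Enlarging a side that is already at least $2$ cannot decrease $d_\cH(p)$. We also have
\begin{equation}\label{eq:floor}
\bar\eps(\cH,G)\ge\eps(\cH,G)\ge1/(3m).
\end{equation}
Indeed, among three hypotheses, two agree at some point.
Changing one coordinate at a time, we find points $o,x$ that differ in only one coordinate $i$, such that the two hypotheses agree at $o$ and disagree at $x$.
The shape with $p_i=2m+1$ and all other sides $1$ is missed, and it has $d_\cH(p)\ge1$.

\subsection{Information inequalities}
Let $O$ be any random variable. If a bit $\xi$ can be guessed from $O$ with error probability at most $\beta$, then
\begin{equation}\label{eq:fano}
\E\Var(\xi\mid O)\le\beta,\qquad \Ent(\xi\mid O)\le\max(\beta,a)\ln(e/a)\quad\text{for all }a\in(0,1].
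\end{equation}
The second bound follows from Fano's inequality, since the binary entropy of $b$ is at most the increasing function $b\ln(e/b)$.
For two bits $\xi,\zeta$, the Cauchy--Schwarz and Pinsker inequalities give
\begin{equation}\label{eq:cov}
\E\Cov(\xi,\zeta\mid O)\le\sqrt{\tfrac12\,\E\Var(\xi\mid O)\ \I(\xi;\zeta\mid O)}.
\end{equation}
Finally, any four random variables satisfy
\begin{equation}\label{eq:four}
\I(a;c)+\I(b;d)\le \I(a,b;c,d)+\I(a;d),
\end{equation}
because $\I(a,b;c,d)\ge\I(a;c)+\I(b;d\mid a)$ and $\I(b;d)\le\I(a;d)+\I(b;d\mid a)$.

\section{Related work}\label{sec:related}

\subsection{Effective sample sizes}
Janson's inequalities \cite{Jan04} give bounds in terms of $m$ divided by the fractional chromatic number of the dependency graph; see \cite{UAG06} for classification.
The weighting method of \cite{WRG13,WGR17} replaces this ratio by the larger fractional matching number $\mathsf s(G)$, and gives for least squares regression the bound known for $\mathsf s(G)$ independent examples.
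Papa, Bellet and Cl\'emen\c{c}on \cite{PBC16} analyze empirical risk minimization on complete and randomly subsampled graphs.
Wang et al.\ \cite{WWLP18} analyze weighted empirical risk minimization on general graphs.
These are upper bounds for particular algorithms. They do not determine the optimal risk of a given class.

\subsection{Learning in product spaces}
Livni and Mansour \cite{LM19} and Coregliano and Malliaris \cite{CM24} consider the case where all tuples of sampled objects are available.
Uniform convergence and learnability are then governed by finiteness of the VC dimension on axis-parallel lines.
Holzman, Moran and Shlimovich \cite{HMS26} extend the characterization of uniform estimation beyond product measures, and ask for finer invariants that control its rate.
Chernikov and Towsner \cite{CT25} characterize learnability in a model of Kobayashi, Kuriyama and Takeuchi, where entire slices are observed, by the absence of large fully shattered grids.
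Each of these works fixes a sampling pattern and identifies the classes that can be handled from it.
We allow any finite pattern and determine the rate.

\subsection{Techniques}
We borrow several ideas.
The reduction to a finite prediction game and the leave-one-out lower bound follow Haussler, Littlestone and Warmuth \cite{HLW94}.
Bayes risks are bounded through information in \cite{HKS94,XR22}.
That revealing a few random values removes correlations is the pinning principle of \cite{Mon08,RT12}.
Our sum over dyadic shapes resembles Smolyak's sparse grids \cite{Smo63}, and we amplify a hitting probability as in \cite{BT87}.
The new steps are the comparison of an arbitrary network with a complete box (Lemma \ref{lem:clone}) and its use to halve the information in a hypothesis (Lemma \ref{lem:halve}).

\section{A lower bound}\label{sec:lower}

The usual lower bound puts all the mass on a shattered set.
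A product distribution also has to charge the rest of the grid, whose labels may reveal the target.
We therefore pass to a subgrid in which cells remain uncertain even when all other cells are known.

\begin{theorem}\label{thm:lower}
There is $C=C(k)$ such that $R(\cH,G)\ge\eps(\cH,G)/(C\log^{k+1}m)$ for all $\cH$ and $G$.
\end{theorem}

\begin{proof}
The quantity $d_\cH(p)/\prod_i\max(p_i-1,1)$ does not decrease when a side $p_i\ge2$ is lowered by one.
To see this, note that a shattered set avoids the frame, so it lies in at most $p_i-1$ layers in direction $i$.
If $p_i\ge3$ and $|S_i|=p_i$, delete the one of these layers that holds the fewest shattered points.
If $p_i=2$, keep only the layer of the shattered set and move $o$ into it.
Hence, at the cost of a factor $2^k$, it suffices to consider a minimal missed shape $p$.
Such a shape has $|p|\le4m$, since lowering one side by one gives a shape that is hit.

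Let $d=d_\cH(p)\ge1$ be witnessed by a grid $S$ and a point $o$.
Draw $h$ uniformly from $2^d$ hypotheses that agree on the frame and shatter $d$ points.
Removing the frame from $S$ leaves a grid, on which $h$ has entropy $d\ln2$.
Order each side of this grid uniformly at random, and let $x_q$ be the point in position $q$.
Let $c(q)$ be the average, over the orders, of $\Ent\bigl(h(x_q)\mid h(x_r):r\le q,\ r\ne q\bigr)$.
The chain rule in lexicographic order gives $d\ln2\le\sum_qc(q)$.
Since $\sum_q1/|q|\le(1+\ln4m)^k$, some $q$ satisfies
\[
|q|\,c(q)\ge\kappa:=\frac{d\ln2}{(1+\ln4m)^k}.
\]
Given the subgrid $\{x_r:r\le q\}$, its corner $x_q$ is a uniform point of it.
So some subgrid $Q=\prod_iQ_i$ has
\[
\sum_{x\in Q}\Ent\bigl(h(x)\bigm|h|_{Q\setminus\{x\}}\bigr)\ge\kappa .
\]
Let $\beta_x$ be the least error probability in guessing $h(x)$ from $h|_{Q\setminus\{x\}}$.
Apply \eqref{eq:fano} with $a=1/(C'm^2)$, where $C'=C'(k)$ is so large that $4ma\ln(e/a)\le\kappa/2$.
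This gives $\sum_x\beta_x\ge\kappa/(2\ln(e/a))$.

Let $\rho_i$ put mass $1/p_i$ on each point of $Q_i$ and any remaining mass on $o_i$, and let $h$ give the labels.
Every input lies in $Q$ or in the frame.
A point $x\in Q$ has mass $1/|p|$, and since $p$ is missed, it is absent from the sample with probability more than $1/2$.
On this event the labels are determined by $h|_{Q\setminus\{x\}}$ and the features, which are independent of $h$.
Every learner therefore has average risk at least $\sum_x\beta_x/(2|p|)$, which proves the theorem.
\end{proof}

\section{A resampling method}\label{sec:upper}

Given $\gamma\in(0,1]$ and an integer $\ell\ge5$, put
\[
\Lambda=(\ell+2)^k,\qquad B=\bigl\lceil400k\Lambda(\ell+1)^3/\gamma^2\bigr\rceil,\qquad L=2^{6k+6}B^{2k+3}\Lambda^2,\qquad J=\ell^2L .
\]
All four numbers are polynomial in $\ell/\gamma$. There are at most $\Lambda$ dyadic shapes with $|p|\le2^{\ell+1}$.

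\begin{theorem}\label{thm:tech}
Let $\cD$ be a down-set of dyadic shapes.
Suppose that $G$ has subnetworks $G_1,\dots,G_J$ on disjoint vertex sets $U_1,\dots,U_J$, each of which hits every $p\in\cD$ with $|p|\le2^\ell$.
Suppose also that
\[
\eps\ge2^{-\ell}\prod_i(n_i+1)\qquad\text{and}\qquad d_\cH(q)\le\eps|q|\ \text{ for all dyadic }q\notin\cD .
\]
Then some learner satisfies $\E\,\cE(\hat h)\le(1+\gamma)\inf_{h\in\cH}\cE(h)+B\eps$ for every $\rho$.
\end{theorem}

The proof starts from a best hypothesis, which carries much information about the labels that the learner lacks.
If the next subnetworks are informative about it, reading them uses this information up.
If one is not, we replace the hypothesis by another that is almost as accurate and carries half as much information.
In the end the learner can draw such a hypothesis unaided.
We first set up the notation and prove the lemmas.

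\subsection{A finite game}
Add a test vertex to each part. Let $\Omega_i$ be a set of size $n_i+1$, and let $\Omega=\prod_i\Omega_i$.
To classify an input, the learner gives its coordinates to the test vertices.
It then draws independent uniform bijections from the enlarged parts to the sets $\Omega_i$, denoted together by $\sigma$, and carries the features along.
For the analysis, draw a label from $\rho_{y|x}$ at every point of $\Omega$ that has none.
This gives an array $Y\in\{0,1\}^\Omega$. The features on $\Omega$ and the array $Y$ are jointly independent of $\sigma$.

Let $\cF\subseteq\{0,1\}^\Omega$ be the set of arrays induced by $\cH$, and let $x^*\in\Omega$ be the position of the test vertices.
The learner knows $\cF$, $\sigma$ and the values of $Y$ on $\sigma(E)$, and it must guess $Y(x^*)$.
Let $\mathrm{dist}(Y,\cF)$ be the least fraction of entries in which $Y$ differs from a member of $\cF$.
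Its expectation is at most $\inf_h\cE(h)$.
So it suffices, for fixed features on $\Omega$, to find a randomized rule whose error probability is at most $(1+\gamma)\mathrm{dist}(Y,\cF)+B\eps$ for every $Y$.
This is a finite zero-sum game determined by $\cF$.
By the minimax theorem we may assume that $Y$ is random, independent of $\sigma$, and has a known law, and prove the bound on average.

Let $\sigma_t$ be the restriction of $\sigma$ to $U_t$, let $Y_{G_t}$ be the labels of the edges of $G_t$, and let
\[
O_t=(\sigma_1,Y_{G_1},\dots,\sigma_t,Y_{G_t}).
\]
For a random array $f$, let $\delta_t(f)$ be the least error probability in guessing $f(x^*)$ from $O_t$ and $x^*$.
It is nonincreasing in $t$, and our goal is to bound $\delta_J(Y)$.

For a random $g\in\cF$, put $\err(g)=\Pr(g(x^*)\ne Y(x^*))$.
Call $g$ \emph{admissible at time $t$} if, given $O_t$, the pair $(Y,g)$ is independent of the rest of $\sigma$.
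It is then admissible at all later times, and the chain rule gives
\begin{equation}\label{eq:chain}
\I(g;Y\mid O_t)=\I(g;Y_{G_{t+1}}\mid O_t,\sigma_{t+1})+\I(g;Y\mid O_{t+1}).
\end{equation}

\begin{lemma}\label{lem:halve}
Let $t<J$, $\tau\ge B\eps$ and $M\in\{2,4,\dots,2^\ell\}$. Let $g$ be admissible at time $t$, and suppose that
\[
\delta_t(Y)\le\tau,\qquad\delta_t(g)\le\tau,\qquad \I(g;Y_{G_{t+1}}\mid O_t,\sigma_{t+1})\le\frac{\tau M}{BL}.
\]
Then there is a random $g'\in\cF$, admissible at time $t+1$, such that
\[
\delta_{t+1}(g')\le\tau,\qquad \I(g';Y\mid O_{t+1})\le\frac{\tau M}{2B},\qquad \err(g')\le\err(g)+\frac{\gamma\tau}{4(\ell+1)}.
\]
\end{lemma}

\subsection{Synthetic labels}\label{sec:synth}
Fix $t,\tau,M,g$ as in Lemma \ref{lem:halve}.
Add a large finite number of \emph{virtual vertices} to each part.
Place those of part $i$ at independent uniform points of $\Omega_i\setminus\sigma(U_1\cup\dots\cup U_{t+1})$, with repetitions allowed.
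A \emph{tuple} has one vertex from each part, and each of these is virtual or belongs to $U_{t+1}$.
A \emph{box} of shape $p$ is a product of sets of $p_1,\dots,p_k$ virtual vertices.

In this subsection and the next, all entropies, informations, variances and conditional laws are also conditioned on $O_t$ and on the positions of $U_{t+1}$ and the virtual vertices, unless we say otherwise.
Given $O_t$, these positions are independent of $(Y,g)$.
Write $Y_e$ and $g_e$ for the entries at the position of a tuple $e$.
Given $O_t$, this position has the same law as $x^*$. So \eqref{eq:fano} with $a=2^{-\ell}\le\tau$ gives
\begin{equation}\label{eq:small}
\E\Var(Y_e)\le\tau,\qquad\E\Var(g_e)\le\tau,\qquad\Ent(g_e)\le\tau\ell .
\end{equation}

Let $\eta_e=\Pr(Y_e=1\mid g)$. Given $g$, draw for every tuple a \emph{synthetic label} $Z_e\in\{0,1\}$ with mean $\frac14+\frac12\eta_e$.
These draws are independent of one another and of $Y$. For a set $Q$ of tuples, put
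\[
\psi(Q)=\I(g;Z_Q)=\Ent(Z_Q)-\sum_{e\in Q}\Ent(Z_e\mid g).
\]
This function is monotone and submodular, which need not be true of $\I(g;Y_Q)$.
Write $\psi(Q\mid Q')=\psi(Q\cup Q')-\psi(Q')$.
The next three lemmas show that $\psi$ is small on every box whose shape is hit by $G_{t+1}$.

\begin{lemma}\label{lem:robust}
Every set $T$ of tuples satisfies $\psi(T)\le2\sqrt{|T|\,\tau\,\I(g;Y_T)}$.
\end{lemma}

\begin{proof}
Number the tuples of $T$, and put $v_j=\E\Var(\eta_j\mid Z_{<j})$.
Given $g$ and $Z_{<j}$, the bits $Y_j$ and $Z_j$ are independent, with means $\eta_j$ and $\frac14+\frac12\eta_j$.
Hence \eqref{eq:cov} and \eqref{eq:small} give
\[
v_j/2=\E\Cov(Y_j,Z_j\mid Z_{<j})\le\sqrt{\tfrac12\tau\,\I(Y_j;Z_j\mid Z_{<j})}.
\]
The informations on the right sum to at most $\I(Y_T;Z_T)\le\I(g;Y_T)$.
Therefore $\sum_jv_j\le\sqrt{2|T|\tau\,\I(g;Y_T)}$.
The divergence between Bernoulli laws with means $a,b\in[\frac14,\frac34]$ is at most $\frac{16}3(a-b)^2$.
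It follows that $\psi(T)=\sum_j\I(g;Z_j\mid Z_{<j})\le\frac43\sum_jv_j$.
\end{proof}

\begin{lemma}\label{lem:greedy}
A network that hits $p$ has a set $T$ of edges with $2^{-k-1}|p|\le|T|\le|p|$ such that, for every $A$, each $A$-tuple lies in at most $|p|/p_A$ edges of $T$.
\end{lemma}

\begin{proof}
Take $T$ maximal subject to the degree bounds. The bound for $A=\emptyset$ says that $|T|\le|p|$.
If $|T|<|p|$, then every edge of the network contains an $A$-tuple, with $A\ne\emptyset$, whose bound is attained.
(For an edge of $T$, take $A=[k]$.)
For each $A$ there are at most $|T|p_A/|p|$ such $A$-tuples, and each is kept with probability $1/p_A$.
The union bound gives $1/2\le2^k|T|/|p|$.
\end{proof}

\begin{lemma}\label{lem:clone}
Let $T$ be a set of edges of $G_{t+1}$ as in Lemma \ref{lem:greedy}, and let $P$ be a box of shape $p$. Then $\psi(P)\le2^{3k+1}\psi(T)$.
\end{lemma}

\begin{proof}
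Fix an edge $e\in T$ and a set $U$ of vertices of $T$ that is disjoint from $e$.
For $A\subseteq[k]$, let $T_A$ consist of the edges of $T$ that contain $e_A$ and have all their other vertices in $U$.
For each of the $p_A$ projections $z$ of $P$ onto $A$, let $T_A(z)$ be obtained from $T_A$ by replacing $e_A$ with $z$.
Since $T_{[k]}=\{e\}$, the sets $T_{[k]}(z)$ cover $P$.
Add all the sets $T_A(z)$ in order of increasing $|A|$. Monotonicity and submodularity give
\begin{equation}\label{eq:clone}
\psi(P)\le\sum_A\sum_z\psi\Bigl(T_A(z)\Bigm|\bigcup_{A'\subsetneq A}T_{A'}(z_{A'})\Bigr)
=\sum_Ap_A\,\psi\Bigl(T_A\Bigm|\bigcup_{A'\subsetneq A}T_{A'}\Bigr).
\end{equation}
The equality holds because, given $O_t$ alone, the positions of $(U,z)$ have the same joint law as those of $(U,e_A)$.

For a vertex set $U'$, let $T[U']$ be the set of edges of $T$ inside $U'$.
For an $A$-tuple $a$, let $D(U',a)$ be the amount by which $\psi(T[U'])$ drops when the edges containing $a$ are removed.
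The last conditional value of $\psi$ in \eqref{eq:clone} is $D(U\cup e_A,e_A)$.
For fixed $A$, the removed sets partition $T[U']$, so submodularity gives $\sum_aD(U',a)\le\psi(T)$.

Now choose $e\in T$ uniformly, and let $U$ be a uniform subset of the other vertices of $T$.
Let $U'$ be a uniform subset of all vertices of $T$, independent of $e$.
The pair $(e,U\cup e_A)$ is distributed as $(e,U')$ conditioned on $U'\cap e=e_A$, an event of probability $2^{-k}$. Hence
\[
\E D(U\cup e_A,e_A)\le2^k\,\E D(U',e_A)\le2^k\,\frac{|p|/p_A}{|T|}\,\psi(T)\le\frac{2^{2k+1}}{p_A}\psi(T).
\]
Averaging \eqref{eq:clone} and summing over the $2^k$ sets $A$ proves the lemma.
\end{proof}

\subsection{Halving the information}
Let $W$ consist of the synthetic labels on some boxes.
For $0\le j\le k$, take two boxes $P,P'$ of shape $p$ that avoid the vertices used by $W$, have disjoint sides in coordinates $1,\dots,j$, and have equal sides in the other coordinates. Put
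\[
\mu_j(p)=\I(Z_P;g_{P'}\mid W)/|p| .
\]
The virtual vertices are exchangeable, so the choice of the boxes does not matter.
We want $\mu_0(\mathbf 1)=\I(Z_e;g_e\mid W)$ to be small, and the next lemma reduces this to a statement about disjoint boxes.

\begin{lemma}\label{lem:tele}
Let $\cP$ be a finite down-set of dyadic shapes.
Call a shape $q\notin\cP$ \emph{outer} if $q=\mathbf 1$, or if $q$ arises from a member of $\cP$ by doubling one side. Then
\[
\mu_0(\mathbf 1)\le\sum_{p\in\cP}\mu_k(p)+\sum_{q\text{ outer}}\max_j\mu_j(q).
\]
\end{lemma}

\begin{proof}
Let $p^{(j)}$ be $p$ with side $j$ doubled.
Take the two boxes that define $\mu_{j-1}(p^{(j)})$, and halve their common side $j$.
This gives pairs $(P_1,P_1')$ and $(P_2,P_2')$, each of which defines $\mu_{j-1}(p)$, while $(P_1,P_2')$ defines $\mu_j(p)$.
Apply \eqref{eq:four}, given $W$, with $(a,b,c,d)=(Z_{P_1},Z_{P_2},g_{P_1'},g_{P_2'})$. We obtain
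\[
\mu_{j-1}(p)\le\mu_{j-1}(p^{(j)})+\tfrac12\mu_j(p).
\]
Start from $\mu_0(\mathbf 1)$, and apply this to every term $\mu_{j-1}(p)$ with $j\le k$ and $p\in\cP$ until none remains.
The sides are doubled in the order $1,\dots,k$.
So each $\mu_k(p)$ with $p\in\cP$, and each outer shape, is reached at most once, with coefficient at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:halve}]
For a dyadic shape $p$, let $p^\flat$ be obtained by replacing each side that is at most $B$ with $1$.
A box of shape $p$ is a disjoint union of at most $B^k$ boxes of shape $p^\flat$.
Let $\cP$ be the down-set of dyadic $p$ with $|p|\le M$ and $p^\flat\in\cD$.
For $p\in\cP$, the network $G_{t+1}$ hits $p^\flat$.
Lemmas \ref{lem:robust}--\ref{lem:clone} then show that a box $P$ of shape $p$ satisfies
\begin{equation}\label{eq:box}
\psi(P)\le B^k\,2^{3k+2}\sqrt{M\tau\cdot\frac{\tau M}{BL}}=\frac{\tau M}{2B^2\Lambda}.
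\end{equation}

\emph{Choice of $W$.}
A \emph{batch} consists of one box of each shape in $\cP$.
Take $B$ batches and one further box $P'_p$ for each $p\in\cP$, all on disjoint vertices.
Let $W_b$ consist of the synthetic labels on the first $b$ batches.
With $W=W_b$ and $b<B$, using the box of shape $p$ in batch $b+1$ gives
\[
|p|\,\mu_k(p)\le\Ent(g_{P'_p}\mid W_b)-\Ent(g_{P'_p}\mid W_{b+1}).
\]
By \eqref{eq:small}, the right sides sum over $b$ to at most $|p|\tau\ell$.
So for some $b<B$, the choice $W=W_b$ satisfies
\begin{equation}\label{eq:W}
\sum_{p\in\cP}\mu_k(p)\le\frac{\Lambda\tau\ell}B,\qquad\I(g;W)\le\frac{\tau M}{2B}.
\end{equation}
The second bound follows from \eqref{eq:box} and subadditivity.

\emph{Outer shapes.}
We claim that $\mu_j(q)\le(k+1)\tau\ell/B$ for every outer $q$ and every $j$.
If $|q|>M$, then a box $Q$ of shape $q$ is the union of two boxes of size $M$ whose shape is in $\cP$.
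By submodularity and \eqref{eq:box}, $\mu_j(q)\le\psi(Q)/(2M)\le\tau/B$.

Otherwise $r=q^\flat\notin\cD$. Since entropy is subadditive, $\mu_j(q)\le\Ent(g_Q)/|r|$ for a box $Q$ of shape $r$.
The features of $Q$ form an $r$-grid.
Fix a tuple of $Q$, and consider the tuples that share a vertex with it in some coordinate $i$ with $r_i\ge2$.
Their features cover a frame of the grid.
There are at most $k|r|/B$ of them, because each such side exceeds $B$.
By \eqref{eq:small}, the values of $g$ on them have entropy at most $k|r|\tau\ell/B$.
Given these values, Sauer's lemma leaves at most $(|r|+1)^{d_\cH(r)}$ possibilities for $g_Q$. Thus
\[
\Ent(g_Q)/|r|\le k\tau\ell/B+\eps\ln(2^\ell+1)\le(k+1)\tau\ell/B,
\]
as claimed. There are at most $\Lambda$ outer shapes, so Lemma \ref{lem:tele} and \eqref{eq:W} yield
\begin{equation}\label{eq:mu}
\mu_0(\mathbf 1)\le3k\Lambda\ell\tau/B .
\end{equation}

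\emph{Resampling.}
Draw $g'$ from the conditional law of $g$ given $W$, using fresh randomness.
Then $g'\in\cF$ is admissible at time $t+1$.
The triples $(g',O_t,x^*)$ and $(g,O_t,x^*)$ have the same law, so $\delta_{t+1}(g')\le\delta_t(g')=\delta_t(g)\le\tau$.

The chain $Y\to g\to W\to g'$ is Markov, so $\I(g';Y)\le\I(g;W)\le\tau M/(2B)$.
Removing the virtual positions from the conditioning cannot increase $\I(g';Y)$, as they are independent of $Y$ given $(O_t,\sigma_{t+1})$.
Adding $Y_{G_{t+1}}$ to the conditioning cannot increase it either, as this is a function of $Y$ and $\sigma_{t+1}$.
This proves the stated bound on $\I(g';Y\mid O_{t+1})$.

To compute the errors, we may replace $x^*$ by the position of a tuple $e$ of unused virtual vertices.
Given $W$, the bit $g'_e$ has the law of $g_e$ and is independent of $Y_e$.
Given $g$ and $W$, the means of $Y_e$ and $Z_e$ are $\eta_e$ and $\frac14+\frac12\eta_e$. Therefore
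\[
\err(g')-\err(g)=2\,\E\Cov(g_e,Y_e\mid W)=4\,\E\Cov(g_e,Z_e\mid W).
\]
By \eqref{eq:cov}, \eqref{eq:small} and \eqref{eq:mu}, this is at most
$4\sqrt{\tau\mu_0(\mathbf 1)/2}\le5\tau\sqrt{k\Lambda\ell/B}\le\gamma\tau/(4(\ell+1))$.
\end{proof}

\subsection{The risk bound}
From here on all conditioning is written out.

\begin{proof}[Proof of Theorem \ref{thm:tech}]
Let $g_0$ be a member of $\cF$ closest to $Y$, chosen as a function of $Y$.
It is admissible at all times. Put $\theta=\err(g_0)=\E\,\mathrm{dist}(Y,\cF)$. We show that, for $t\le J-\ell L$,
\begin{equation}\label{eq:phase}
\delta_{t+\ell L}(Y)\le\theta+\gamma\tau/4,\qquad\text{where }\tau=\delta_t(Y)+\theta+B\eps .
\end{equation}

Start at time $t$ with $g=g_0$ and $M=2^\ell$.
We have $\delta_t(g)\le\delta_t(Y)+\theta\le\tau$ and $\I(g;Y\mid O_t)\le|\Omega|\le2^\ell\eps\le\tau M/B$.
Suppose that at some time $s\ge t$ we have an admissible $g$ with
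\[
\delta_s(g)\le\tau,\qquad \I(g;Y\mid O_s)\le\tau M/B,
\]
where $M\ge2$.
By \eqref{eq:chain}, the hypotheses of Lemma \ref{lem:halve} hold at one of the times $s,\dots,s+L-1$.
The lemma gives $g'$ with the same two properties for $M/2$, at time $s+L$ at the latest.

After $\ell$ such steps we have a time $s\le t+\ell L$ and an admissible $g$ with $\I(g;Y\mid O_s)\le\tau/B$.
Draw $g'$ from the law of $g$ given $O_s$. This uses only the observations, so $\delta_s(Y)\le\err(g')$. By \eqref{eq:cov},
\[
\err(g')-\err(g)=2\,\E\Cov\bigl(g(x^*),Y(x^*)\mid O_s,x^*\bigr)\le\tau\sqrt{2/B}\le\frac{\gamma\tau}{4(\ell+1)}.
\]
Adding the $\ell+1$ increments proves \eqref{eq:phase}.

Apply \eqref{eq:phase} $\ell$ times, starting from $\delta_0(Y)\le1$. Since $4^{-\ell}\le\eps$, we get
\[
\delta_J(Y)\le\frac{(1+\gamma/4)\theta+\gamma B\eps/4}{1-\gamma/4}+4^{-\ell}\le(1+\gamma)\theta+B\eps.\qedhere
\]
\end{proof}

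The main result uses two more notions.
The class $\cH$ has \emph{neutral features} if there are $o_i\in\cX^{(i)}$, for $i\in[k]$, such that all hypotheses agree at every $x$ that has $x_i=o_i$ for some $i$.
Let $m_A$ be the number of $A$-tuples that occur in edges.
The network is \emph{regular} if, for every $A$, each of these lies in exactly $m/m_A$ edges.
Matchings, complete $k$-partite networks and biregular bipartite graphs are regular.

\begin{lemma}\label{lem:regular}
A network misses $p$ if $p_A>2m_A$ for some $A$. A regular network hits $p$ if $p_A\le2^{-k}m_A$ for all $A\neq\emptyset$.
\end{lemma}

\begin{proof}
The first claim is a union bound over the $A$-tuples.
For the second, let $N$ count the edges whose vertices are all kept.
Two independent uniform edges agree on $A$ with probability $1/m_A$.
So $\E N^2/(\E N)^2\le1+\sum_{A\ne\emptyset}p_A/m_A\le2$, and hence $\Pr(N>0)\ge1/2$.
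\end{proof}

\begin{theorem}[Main result]\label{thm:main}
There is $C=C(k)$ such that the following holds for all $\cH$, $G$ and $\gamma\in(0,1]$, with $\lambda=\lceil(C\gamma^{-1}\log m)^C\rceil$.
\begin{enumerate}
\item[(a)] $R(\cH,G)\ge\eps(\cH,G)/\lambda$.
\item[(b)] Some learner, given a $\lambda G$-networked sample, satisfies for every $\rho$
\begin{equation}\label{eq:main}
\E\,\cE(\hat h)\le(1+\gamma)\inf_{h\in\cH}\cE(h)+\lambda\,\eps(\cH,G).
\end{equation}
\item[(c)] A single $G$-networked sample suffices for \eqref{eq:main} if $\cH$ has neutral features, or if $G$ is regular and $\min_in_i\ge\lambda$.
\item[(d)] A single $G$-networked sample always suffices for \eqref{eq:main} with $\bar\eps(\cH,G)$ in place of $\eps(\cH,G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{thm:lower}.
Let $\ell\ge5$ be the least integer with $2^\ell\ge3m(Jm+1)^k$.
As $J$ is polynomial in $\ell/\gamma$, we have $\ell=O_k(\log(m/\gamma))$.
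Put $K=\lceil\log(4J\Lambda)\rceil$ and $u=JK$, and choose $C$ so that $\lambda\ge2B(2u)^k$.
Every $\eps$ used below is at least $1/(3m)$, by \eqref{eq:floor}. So the first condition on $\eps$ in Theorem \ref{thm:tech} holds for both $G$ and $JG$.

For (b), apply Theorem \ref{thm:tech} to $JG$, with $\eps=\eps(\cH,G)$ and with $\cD$ the set of dyadic shapes hit by $G$.

For (c) and (d), let $\cD$ be the set of dyadic $p$ such that $G$ hits $up$.
Color the vertices independently and uniformly with $J$ colors, and let $G_t$ be induced by color $t$. Fix $p\in\cD$.
The union of $K$ independent random vertex sets with densities $1/(up_i)$ has densities at most $1/(Jp_i)$, and it contains no edge with probability at most $2^{-K}$.
Keeping the vertices of color $t$ with probabilities $1/p_i$ gives a random set with densities exactly $1/(Jp_i)$.
By Markov's inequality, $G_t$ therefore misses $p$ with probability at most $2^{1-K}$.
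Since $J\Lambda2^{1-K}<1$, some coloring provides the subnetworks that Theorem \ref{thm:tech} requires.

It remains to bound $d_\cH(q)/|q|$ when $G$ misses $uq$.
We always have $d_\cH(q)\le\vc_\cH(uq)\le u^k\bar\eps(\cH,G)|q|$, which proves (d).
If $\cH$ has neutral features, adjoining them to a $q$-grid shows that $d_\cH(q)\le d_\cH(uq)\le u^k\eps(\cH,G)|q|$.

Finally, let $G$ be regular with $\min_in_i\ge\lambda$.
By Lemma \ref{lem:regular}, $(2u)^kq_A>m_A$ for some $A\ne\emptyset$.
As $m_A\ge\lambda\ge(2u)^k$, some $i\in A$ has $q_i\ge2$.
Multiplying this side by $2(2u)^k$ gives a shape $p$ with $p_A>2m_A$, which is missed.
Hence $d_\cH(q)\le d_\cH(p)\le2(2u)^k\eps(\cH,G)|q|$. This completes (c).
\end{proof}

\noindent{\bf Remark:}
The theorem concerns the amount of data only.
The learner solves a game of exponential size, and we have not tried to make the exponent $C$ small.

\section{Consequences}\label{sec:cons}

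In this section, $\approx$ means equality up to a factor polylogarithmic in $m$.

\subsection{Regular networks}
Let $\vc_A$ be the largest VC dimension of $\cH$ on a set where the coordinates outside $A$ are constant.
Then $\vc_\cH(p)\le\vc_A\,|p|/p_A$. By Lemma \ref{lem:regular}, every regular network satisfies
\[
\bar\eps(\cH,G)\le2^k\max_{A\ne\emptyset}\frac{\vc_A}{m_A}.
\]
Thus in Theorem \ref{thm:main}(d) the full VC dimension is divided by the full number of examples.
The number of vertices in a part divides only the dimension along a line.

For instance, let $\cH$ consist of the classifiers $\mathbf 1[x_1^{\mathsf T}\Theta x_2>0]$ with $\Theta\in\mathbb Q^{r\times r}$, and let $G$ be any $\Delta$-regular bipartite graph with $n$ vertices on each side. Then
\[
R(\cH,G)\approx\min\Bigl(1,\ \frac rn+\frac{r^2}{m}\Bigr).
\]
The upper bound follows from $\vc_{\{1\}}=\vc_{\{2\}}=r$ and $\vc_{\{1,2\}}=r^2$.
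For the lower bound, use the missed shapes $(2n+1,1)$ and $(a,a)$ with $a=\lfloor\sqrt{2m}\rfloor+1$, and build the grids from unit vectors and the zero vector.

As a second example, let $\cH$ consist of the convex polytopes in $\mathbb R^k$ with algebraic vertices.
Its VC dimension is infinite for $k\ge2$, yet every regular network has
\[
R(\cH,G)\approx\max_{A\ne\emptyset}m_A^{-1/|A|}.
\]
A shattered set has at most two points on a line, so $\vc_\cH(p)/|p|\le2/\max_ip_i$, which gives the upper bound.
For the lower bound, take $a=\lceil(2m_A)^{1/|A|}\rceil+k$.
Let $S_i=\{-1,\sqrt1,\dots,\sqrt a\}$ and $o_i=-1$ for $i\in A$, and hold the other coordinates fixed.
The $\binom{a-1}{|A|-1}$ points off the frame with $\sum_{i\in A}x_i^2=a$ lie on a sphere.
They are shattered by the convex hulls of their subsets, and these hulls avoid the frame.

\subsection{Independent examples}
A matching gives $m$ independent examples from an unknown product distribution.
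Here $m_A=m$ for all $A\ne\emptyset$, and for every class
\[
R(\cH,G)\approx\sup_{|p|>2m}\frac{d_\cH(p)}{|p|}.
\]
Indeed, a missed shape has $|p|>2^{-k}m$ and has a side that is at least $2$, which we may multiply by $2^{k+1}$.
So the right side is within a constant factor of $\eps(\cH,G)$.
Theorem \ref{thm:main}(c) gives the upper bound when $m\ge\lambda$, and \eqref{eq:floor} gives it otherwise.

\subsection{Comparing networks}
If $G'$ hits every shape that $G$ hits, then $\eps(\cH,G')\le\eps(\cH,G)$ for every class.
Conversely, suppose that $G'$ misses $p$ while $G$ hits $cp$ for an integer $c$.
Let $\cH$ consist of the indicators of all subsets of one grid with sides $p$.
Then $\eps(\cH,G')\ge2^{-k}$. On the other hand $\bar\eps(\cH,G)\le1/c$, because each shape missed by $G$ has a side $q_i>cp_i$.

So, up to the factors in Theorem \ref{thm:main}, the missed shapes are exactly what matters about a network in the realizable case.
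All $\Delta$-regular bipartite graphs on the same vertices are equivalent in this sense, whether they are expanders or unions of complete blocks.
In contrast, the complete bipartite graph $K_{n,n}$ and a matching with $n^{3/2}$ edges are incomparable.
Each has polynomially small risk on a class for which the other has risk $\approx1$.

\section{Conclusions}\label{sec:concl}

We have determined, up to polylogarithmic factors in risk and data, how well each class of binary classifiers can be learned from each $k$-partite network in the realizable case.
The network enters through the shapes that it misses, and the class through its dimension on grids of those shapes.
Labels beyond a maximum matching can lower the risk by a polynomial factor, and \eqref{eq:rate} says when they do.

Several questions remain open.
We do not know whether the copies in Theorem \ref{thm:main}(b) can always be avoided, or for which classes the rate can be reached efficiently.
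With noisy labels our bound has leading constant $1+\gamma$. We have not determined the class-by-class rate for leading constant $1$, or for real-valued regression.

\end{document}
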